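# On the optimal worst-case Cramér–Rao bound of oversampled generalized (affine) phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize, over all families of $m$ intensity measurements on $\mathbb C^n$ with additive Gaussian noise, the Cramér–Rao bound at the worst signal of a given norm. Assume that $m/n\to\infty$ and $m=o(n^2/\log n)$. For generalized affine phase retrieval, the least relative excess over the isotropic value is $(2t^2+o(1))n/m$, where $t\in(0,1)$ is the fixed share of the signal in the total energy. For generalized phase retrieval by positive semidefinite matrices it is $(2+o(1))n/m$. Rank-one measurements lose a further factor of at least $3/2$. For arbitrary Hermitian matrices the excess is at least $(1-o(1))n/m$, and measurements built from an elliptic quadric attain this value when $n$ is a power of $4$ and $m/n^{3/2}\to\infty$.

**MSC:** 42C15

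**Keywords:** Phase retrieval; Cramér–Rao lower bound; Optimal design; Elliptic quadric

## 1 Introduction

In phase retrieval a signal has to be reconstructed from intensities alone. The formulation by frames goes back to Balan, Casazza and Edidin [3]. Wang and Xu [13] allowed arbitrary Hermitian measurement matrices, which gives generalized phase retrieval (GPR). Adding known references leads to affine phase retrieval [6] and to its generalized form (GAPR) [9]. For frames, the Cramér–Rao lower bound (CRLB) was computed in [2, 4]. Zhuang [17, 18] extended it to GPR and GAPR, and bounded the CRLB of GAPR from below in terms of two energy constants. The number of measurements does not appear in that bound. We determine how far the bound can be improved, for the worst signal, once this number is taken into account.

The closest earlier results that we know concern quantum measurements. Zhu and Hayashi [16] showed that no single-copy measurement with finitely many outcomes has isotropic and maximal Fisher information at all pure states. Xiao, Yang and Zhu [15] obtained isotropy up to $\varepsilon$ from $O(\varepsilon^{-2}\log(1/\varepsilon))$ random bases. Those works treat multinomial noise. The constructions of randomizing maps in [1, 7] solve a related isotropy problem up to constant or logarithmic factors. A difference between semidefinite and indefinite measurements was found in [11] for Lipschitz stability in infinite dimensions. To our knowledge, no sharp dependence of the CRLB on the number of measurements was known for matrices of unrestricted rank.

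Put $N=2n$. As in [18], let $\mathbf j:\mathbb C^n\to\mathbb R^N$ be the realification map, $\tau(T)=\mathbf jT\mathbf j^{-1}$ and $J=\tau(iI)$. The operator, nuclear and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Every measurement is perturbed by independent $\mathcal N(0,\sigma^2)$ noise, and $\xi=\mathbf j(x)$.

In GPR one measures $x^*A_jx$, $1\le j\le m$, with $A_j$ Hermitian. Put
$$a_j=\tau(A_j),\qquad R(\xi)=\sum_j a_j\xi\xi^Ta_j,\qquad \Delta=\Big\|\sum_jA_j^2\Big\| .$$
We always have $R(\xi)J\xi=0$. The family is phase retrievable if and only if $R(\xi)$ has rank $N-1$ for all $\xi\ne0$ [18, Theorem 2.2]. The bound of [18, Theorem 3.2] on the mean square error is $\mathrm{CRLB}(x)=\frac{\sigma^2}4\operatorname{Tr}R(\xi)^\dagger$.

In GAPR one measures $\|B_jx+b_j\|^2$, and the measurement map is assumed injective. Put $A_j=B_j^*B_j$, $c_j=\mathbf j(B_j^*b_j)$ and $C=\sum_j\|c_j\|^2$. Then
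$$\mathrm{CRLB}(x)=\frac{\sigma^2}4\operatorname{Tr}F(\xi)^{-1},\qquad F(\xi)=\sum_j(a_j\xi+c_j)(a_j\xi+c_j)^T .$$
Theorem 3.3 of [18] gives the lower bound $\sigma^2n^2/(16(\Delta\|x\|^2+C))$.

In both models, with $C=0$ for GPR, define the *excess* $\eta$ and the *signal share* $t$ at radius $\rho>0$ by
$$\max_{\|x\|=\rho}\mathrm{CRLB}(x)=\frac{\sigma^2n^2}{\Delta\rho^2+C}\,(1+\eta),\qquad t=\frac{\Delta\rho^2}{\Delta\rho^2+C}.\tag{1.1}$$
For $m/n\to\infty$ and $m=o(n^2/\log n)$, we obtain the following values of $\frac mn\inf\eta$, up to $o(1)$.

| Measurements | Value |
|---|---|
| GAPR, fixed $0<t<1$ | $2t^2$ |
| GPR, positive semidefinite | $2$ |
| Positive semidefinite of rank one, either model, fixed $t$ | at least $3t^2$ |
| GPR, Hermitian | between $1$ and $2$ |
| GPR, Hermitian, $n=4^k$ and $m/n^{3/2}\to\infty$ | $1$ |

For comparison, $m$ independent Gaussian gradients in $\mathbb R^N$ give the inverse Wishart factor $m/(m-N-1)\approx1+2n/m$. Thus no semidefinite GPR family improves on this loss to first order, whereas indefinite families can halve it. We do not determine the exact constants in the third and fourth rows. Our upper bounds concern the CRLB itself, not its attainment by an estimator.

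Section 2 proves the lower bounds, and Sect. 3 constructs the optimal measurements.

## 2 Lower bounds for the excess

In this section we prove one matrix inequality and apply it to both models. Put $\kappa=3$ if all $A_j$ are positive semidefinite of rank at most one. Otherwise put $\kappa=2$ if they are all positive semidefinite, and $\kappa=1$ if they are not.

**Theorem 2.1** *Fix $0<t<1$, and let $m/n\to\infty$ and $m=o(n^2)$. Suppose that $\sum_ja_j^2\preceq tI$, $F_0\succeq0$ and $\operatorname{Tr}F_0=(1-t)N$. Suppose that $Z(\xi)=R(\xi)+F_0$ is invertible and*
$$\operatorname{Tr}Z(\xi)^{-1}\le N(1+\eta)\quad\text{whenever }\|\xi\|^2=N.\tag{2.1}$$
*Then $\eta\ge(\kappa t^2-o(1))\,n/m$.*

A second moment estimate in the manner of Welch [14] is not enough here, because a few large eigenvalues can carry the variance of $Z$ at little cost to $\operatorname{Tr}Z^{-1}$. We control the third moment as well, using that (2.1) holds for every signal.

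We may assume that $\eta\le3n/m$. Since $\operatorname{Tr}Z\le N$ on the sphere, $\eta\ge0$. Hence $\varepsilon=\eta+1/N$ is positive and tends to zero. Implied constants in the proof are absolute, and $n$ is large.

Write $a_j=h_j+\beta_jI$, where $h_j=\tau(H_j)$ has trace zero, and put
$$\mu=\sum_j\beta_j^2,\quad L=\sum_j\beta_jh_j,\quad \mathcal T(Y)=\sum_jh_jYh_j,\quad \Phi(Y)=\sum_jH_jYH_j .$$
Let $\Sigma=\mathcal T(I)$ and $Z'(\xi)=\mathcal T(\xi\xi^T)+F_0$. Then
$$\sum_ja_jYa_j=\mathcal T(Y)+LY+YL+\mu Y,\qquad \operatorname{Tr}\Sigma\le(t-\mu)N.\tag{2.2}$$
Expectations in this section refer to a standard Gaussian vector $\xi\in\mathbb R^N$.

**Lemma 2.1** *Let $W(\xi)$ be a polynomial with symmetric matrix values such that $\mathbb EW=0$ and $W\succeq-2I$. Then*
$$\mu N+2\,\mathbb E\operatorname{Tr}WZ'-\mathbb E\operatorname{Tr}W^2Z'\le N\eta+O(1).$$

*Proof* Write $\xi=\sqrt s\,\theta$ with $\|\theta\|^2=N$. Let $t_i\in[0,1]$ be the eigenvalues of $Z(\theta)^{-1/2}R(\theta)Z(\theta)^{-1/2}$. There are $w_i\ge0$, depending only on $\theta$ and with sum $\operatorname{Tr}Z(\theta)^{-1}$, such that
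$$\operatorname{Tr}Z(\xi)^{-1}=\sum_i\frac{w_i}{1-t_i+st_i}\le\sum_iw_i\Big(1-t_i+\frac{t_i}s\Big).$$
Since $\mathbb Es^{-1}=N/(N-2)$, we get $\mathbb E\operatorname{Tr}Z^{-1}\le N+N\eta+O(1)$.

The function $\phi(z)=\max_{0\le v\le3}(2v-v^2z)$ decreases on $[0,\infty)$, and $0\le\phi(z)\le\min(6,1/z)$. The matrices $Z$ and $Z'$ have the same compression to $\xi^\perp$. Interlacing therefore gives $\operatorname{Tr}\phi(Z')\le6+\operatorname{Tr}Z^{-1}$.

For symmetric $V\preceq3I$ we have $2\operatorname{Tr}V-\operatorname{Tr}V^2Z'\le\operatorname{Tr}\phi(Z')$. Indeed, replacing $V$ by its positive part does not decrease the left side, and $(V^2)_{ii}\ge V_{ii}^2$ in an eigenbasis of $Z'$. Take $V=I-W$ and use $\mathbb E\operatorname{Tr}Z'\le N-\mu N$. ∎

**Lemma 2.2** *We have $\|\sum_ja_j^2-tI\|\le\eta$, $\mu=O(\varepsilon)$, $\|L\|=O(\sqrt\varepsilon)$ and $\|\Sigma\|\le2$. For $p=1,2$,*
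$$\Big\|\mathcal T(Y)-\frac{t\operatorname{Tr}Y}NI\Big\|_p=O(\sqrt\varepsilon)\|Y\|_p,\qquad \Big\|\Phi(Y)-\frac{t\operatorname{Tr}Y}nI\Big\|_p=O(\sqrt\varepsilon)\|Y\|_p,\tag{2.3}$$
*where $Y$ is real symmetric in the first estimate and any complex matrix in the second.*

*Proof* On the sphere, $\operatorname{Tr}Z\ge N/(1+\eta)\ge N(1-\eta)$, which proves the first claim. Lemma 2.1 with $W=0$ gives $\mu=O(\varepsilon)$. Since $\|\sum_j\beta_ja_j\|\le\sqrt\mu$, the bounds for $L$ and $\Sigma$ follow.

On the sphere we also have
$$\operatorname{Tr}(Z+Z^{-1}-2I)\le N\eta.\tag{2.4}$$
By the Cauchy–Schwarz inequality, $\|Z-I\|_1\le N\sqrt\eta$. Thus $\|R(e)-R(e')\|_1\le2\sqrt\eta$ for all unit vectors $e,e'$. Averaging $e'$ over an orthonormal basis gives $\|R(e)-tI/N\|_1\le3\sqrt\eta$.

By (2.2) and the spectral decomposition of $Y$, the first estimate in (2.3) holds for $p=1$. The map on its left side is self-adjoint on the space of symmetric matrices. Applying the estimate to its eigenvectors proves the case $p=2$. Finally, $\tau(\Phi(Y))=\mathcal T(\tau(Y))$ gives the second estimate for Hermitian $Y$, and hence for all $Y$. ∎

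Replacing $(a_j)$ by $(\sum_kO_{jk}a_k)$, with $O$ orthogonal, changes none of $Z,Z',\mu,L,\mathcal T,\Phi$. It also preserves
$$\Theta=\sum_j\operatorname{Tr}h_j\mathcal T(h_j).$$
In the next two lemmas we may therefore assume that $\operatorname{Tr}h_jh_k=0$ for $j\ne k$. Put
$$\gamma_j=\|h_j\|_2^2,\quad\delta=\varepsilon^{1/36},\quad d_j=\min(1,\delta/\gamma_j),\quad\Gamma=\sum_jd_j\gamma_j^2,\quad\nu=\frac1N\sum_{\gamma_j>\delta}\gamma_j ,$$
with $d_j=1$ if $\gamma_j=0$. Note that $\nu N\le\Gamma/\delta$. For weights $0\le w_j\le1$, let $\mathcal T_w(Y)=\sum_jw_jh_jYh_j$, and define $\Phi_w$ likewise. By the Cauchy–Schwarz inequality, these maps have operator norm at most $\|\Sigma\|\le2$ with respect to $\|\cdot\|_2$.

The first half of the next proof uses an idea from weak decoupling duality [8].

**Lemma 2.3** *We have $\nu=O(\delta^8)$. If $Y$ is symmetric with trace zero and $w\in\{1,d,1-d\}$, then $\|\mathcal T_w(Y)\|_2=O(\delta^2)\|Y\|_2$.*

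*Proof* Let $k=\lceil\delta^{-9}\rceil\le n$. Let $v_1,\dots,v_k$ be orthonormal eigenvectors of $\sum_{\gamma_j>\delta}H_j^2$ for its $k$ largest eigenvalues. Put $u_j=(H_jv_1,\dots,H_jv_k)\in\mathbb C^{kn}$.

The matrix $\sum_ju_ju_j^*$ has blocks $\Phi(v_iv_l^*)$. By (2.3), it is within $O(k^2\sqrt\varepsilon)$ of $tI/n$ in nuclear norm. At most $N/\delta$ indices have $\gamma_j>\delta$. Taking the trace on the span of the corresponding $u_j$ gives
$$k\nu\le\sum_{\gamma_j>\delta}\|u_j\|^2\le2/\delta+O(k^2\sqrt\varepsilon).$$
Hence $\nu=O(\delta^8)$.

If $Y\succeq0$, then $0\preceq\mathcal T_{1-d}(Y)\preceq\mathcal T(Y)$. Also $\|\mathcal T_{1-d}(I)\|_2^2\le2\nu N$. So (2.3) gives
$$\|\mathcal T_{1-d}(Y)\|_2^2\le\langle\mathcal T_{1-d}(Y),\mathcal T(Y)\rangle\le\frac{\operatorname{Tr}Y}N\langle\mathcal T_{1-d}(I),Y\rangle+O(\sqrt\varepsilon)\|Y\|_2^2=O(\delta^4)\|Y\|_2^2 .$$
Splitting a symmetric $Y$ into positive and negative parts settles $w=1-d$. The case $w=1$ follows from (2.3), and $w=d$ follows by subtraction. ∎

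Applying the Cauchy–Schwarz inequality to the indices with $\gamma_j\le\delta$, we obtain
$$\Gamma\ge\frac{(\operatorname{Tr}\Sigma-\nu N)^2}m=(t^2-o(1))\frac{N^2}m\longrightarrow\infty.\tag{2.5}$$

**Lemma 2.4** *We have $\Gamma+\Theta+\mu N\le N\eta+o(\Gamma+N\eta)$.*

*Proof* Define the symmetric bilinear form
$$\Theta(w,w')=\sum_{j,k}w_jw_k'\operatorname{Tr}h_jh_kh_jh_k .$$
By Lemma 2.3, for $w\geq 0$ and $w'\in\{1,d,1-d\}$,
$$|\Theta(w,w')|=O(\delta^2)\sum_jw_j\gamma_j.\tag{2.6}$$
Taking $w=1-d$ shows that $\Theta(d,1)$ and $\Theta(d,d)$ both equal $\Theta+O(\delta\Gamma)$.

Put $\Xi=\xi\xi^T-I$. We apply Lemma 2.1 to $W=\mathcal T_d(\Xi)\succeq-2I$. Write $Z'=\bar Z+\mathcal T(\Xi)$, where $\bar Z=\Sigma+F_0$.

*Second moments.* The identity $\mathbb E\,\Xi X\Xi=(\operatorname{Tr}X)I+X^T$ gives
$$\mathbb E\operatorname{Tr}WZ'=\Gamma+\Theta(d,1),\qquad \mathbb EW^2=\sum_jd_j^2\gamma_jh_j^2+\sum_{j,k}d_jd_kh_jh_kh_jh_k.\tag{2.7}$$
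Let $G=\mathcal T_d(\xi\xi'^T)$, where $\xi'$ is an independent copy of $\xi$. The first sum in (2.7) equals both $\mathbb EGG^T$ and $\mathbb EG^TG$, and the second equals $\mathbb EG^2$. Hence $\mathbb EW^2\preceq2\sum_jd_j^2\gamma_jh_j^2$. In particular, $\|\mathbb EW^2\|\le4\delta$ and $\operatorname{Tr}\mathbb EW^2\le2\Gamma$.

By convexity, (2.4) holds for the spherical mean of $Z$. This mean is within $O(\sqrt\varepsilon)$ of $\bar Z$ in operator norm. For $z\ge1+\sqrt\delta$ we have $z-1\le2\delta^{-1/2}(z+z^{-1}-2)$. Therefore $\bar Z\preceq(1+2\sqrt\delta)I+E$ for some $E\succeq0$ with $\operatorname{Tr}E\le2N\eta/\sqrt\delta$. It follows that
$$\mathbb E\operatorname{Tr}W^2\bar Z\le\Gamma+\Theta(d,d)+O(\sqrt\delta)(\Gamma+N\eta).\tag{2.8}$$

*Third moment.* Wick's formula expresses $\mathbb E\operatorname{Tr}(\Xi X_1\Xi X_2\Xi X_3)$ as
$$\prod_i\operatorname{Tr}X_i+\sum_{\rm cyc}\operatorname{Tr}X_1\operatorname{Tr}(X_2X_3^T)+\sum_{\rm cyc}\operatorname{Tr}(X_1X_2^TX_3^T)+\operatorname{Tr}(X_1^TX_2^TX_3^T).$$
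Take $X_1=h_jh_k$, $X_2=h_kh_l$, $X_3=h_lh_j$ and sum with weights $d_jd_k$. This gives
$$\begin{aligned}\mathbb E\operatorname{Tr}W^2\mathcal T(\Xi)={}&\sum_jd_j^2\gamma_j^3+\Theta(d^2\gamma,1)+2\Theta(d\gamma,d)\\&+2\sum_jd_j\langle\mathcal T_d(h_j),\mathcal T(h_j)\rangle+\sum_j\|\mathcal T_d(h_j)\|_2^2\\&+\sum_{j,k,l}d_jd_k\operatorname{Tr}\big((h_kh_jh_l)^2\big).\end{aligned}$$
The first line is $O(\delta\Gamma)$, by $d_j\gamma_j\le\delta$ and (2.6).

Identify $\mathcal T_d$ with $\sum_jd_jh_j\otimes h_j$, so that $\|\mathcal T_d\|_2^2=\sum_jd_j^2\gamma_j^2\le\Gamma$. The matrices $\hat h_j=h_j/\sqrt{\gamma_j}$ with $\gamma_j>0$ are orthonormal, so $\sum_j\|\mathcal T_d(\hat h_j)\|_2^2\le\Gamma$. By Lemma 2.3, the first sum in the second line has absolute value at most
$$O(\delta^2)\sum_jd_j\gamma_j\|\mathcal T_d(\hat h_j)\|_2=O(\delta^2\Gamma).$$
Splitting the other sum at $\gamma_j=\delta$ bounds it by $\delta\Gamma+O(\delta^4)\nu N=O(\delta\Gamma)$.

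The third line equals $\operatorname{Tr}(\mathcal T_d^2\mathcal T\mathcal F)$, where $\mathcal F$ is the tensor flip. Its absolute value is at most $\sqrt\Gamma\,\|\mathcal T_d\mathcal T\|_2$. The complex structure gives
$$\|\mathcal T_d\mathcal T\|_2^2=\sum_{i,j,k,l}d_id_j(\operatorname{Tr}h_ih_jh_kh_l)^2\le4\sum_{i,j,k,l}d_id_j|\operatorname{Tr}H_iH_jH_kH_l|^2=4\|\Phi_d\Phi\|_2^2 .$$
By (2.3), $\Phi$ is within $O(\sqrt\varepsilon)$ of $t$ times a rank-one orthogonal projection in operator norm. Since $\|\Phi_d\|\le2$ and $\|\Phi_d\|_2^2\le\Gamma$, we get $\|\Phi_d\Phi\|_2=O(1+\sqrt{\varepsilon\Gamma})$.

By (2.5), the whole third moment is therefore $o(\Gamma)$. Inserting this, (2.7) and (2.8) into Lemma 2.1 proves the claim. ∎

*Proof of Theorem 2.1* By Lemma 2.4 and (2.5), it is enough to prove
$$\Theta+\mu N\ge\Big(\frac\kappa2-1\Big)\Gamma-o(\Gamma+N\eta).\tag{2.9}$$

For $\kappa=1$, put $T=\sum_jd_jH_j\otimes H_j$. Then
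$$\Theta(d,d)=2\operatorname{Tr}(T^2\mathcal F)\ge-2\|T\|_2^2=-\tfrac12\sum_jd_j^2\gamma_j^2\ge-\Gamma/2,$$
which gives (2.9).

For the other two cases, return to the original family. Since $\operatorname{Tr}L=0$, Lemma 2.2 gives $\operatorname{Tr}(L\sum_ja_j^2)=O(\sqrt\varepsilon)N\eta$. By (2.2), $\operatorname{Tr}L\Sigma=\operatorname{Tr}(L\sum_ja_j^2)-2\|L\|_2^2$. Hence
$$\sum_k\operatorname{Tr}a_k\mathcal T(a_k)=\Theta+2\operatorname{Tr}L\Sigma+\mu\operatorname{Tr}\Sigma\le\Theta+\mu N+O(\sqrt\varepsilon)N\eta.\tag{2.10}$$
If every $a_k\succeq0$, then $\mathcal T(a_k)\succeq0$ and the left side is nonnegative. This proves (2.9) for $\kappa=2$.

If moreover every $A_j$ has rank at most one, then $\mu=n^{-2}\operatorname{Tr}\sum_jA_j^2\le1/n$ and $\operatorname{Tr}a_ja_ka_ja_k=\frac12(\operatorname{Tr}a_ja_k)^2$. The Gram matrix of the $a_j$ dominates that of the $h_j$, so $\sum_{j,k}(\operatorname{Tr}a_ja_k)^2\ge\sum_j\gamma_j^2\ge\Gamma$. By (2.2), the left side of (2.10) is at least
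$$\frac\Gamma2-\operatorname{Tr}\Big((2L+\mu I)\sum_ka_k^2\Big)\ge\frac\Gamma2-O(\sqrt\varepsilon)N\eta-2 .$$
This proves (2.9) for $\kappa=3$. ∎

### 2.1 Lower bound for GPR

**Theorem 2.2** *Let $m/n\to\infty$ and $m=o(n^2)$. Every phase retrievable family of $m$ Hermitian matrices has excess $\eta\ge(\kappa-o(1))\,n/m$.*

*Proof* Normalize $\Delta=1$, so that $\operatorname{Tr}R(\xi)^\dagger\le N(1+\eta)$ for $\|\xi\|^2=N$. Fix $0<t<1$. Since $R(\xi)$ has exactly one zero eigenvalue, convexity of $1/z$ gives
$$\operatorname{Tr}\big(tR(\xi)+(1-t)I\big)^{-1}\le N(1+t\eta)+\frac1{1-t}.$$
Apply Theorem 2.1 to $\sqrt t\,a_j$ and $F_0=(1-t)I$. As $1/N=o(n/m)$, we get $\liminf\frac mn\eta\ge\kappa t$. Now let $t\to1$. ∎

### 2.2 Lower bound for GAPR

**Theorem 2.3** *Fix $0<t<1$, and let $m/n\to\infty$ and $m=o(n^2)$. If $(B,b)$ is generalized affine phase retrievable and has signal share $t$ at radius $\rho$, then*
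$$\max_{\|x\|=\rho}\mathrm{CRLB}(x)\ge\frac{\sigma^2n^2}{\Delta\rho^2+C}\Big(1+(2t^2-o(1))\frac nm\Big).$$
*If every $B_j$ has rank at most one, then $2t^2$ can be replaced by $3t^2$.*

*Proof* We have $\frac12(F(\xi)+F(-\xi))=R(\xi)+\sum_jc_jc_j^T$, and the trace of the inverse is convex. Hence (1.1) implies the hypotheses of Theorem 2.1 for
$$\frac{\rho\,a_j}{\sqrt{\Delta\rho^2+C}}\qquad\text{and}\qquad F_0=\frac N{\Delta\rho^2+C}\sum_jc_jc_j^T .$$
Since $A_j=B_j^*B_j\succeq0$, the result follows. ∎

## 3 Optimal measurements

Throughout this section, $\alpha=m/n\to\infty$ and $m=o(n^2/\log n)$. We use random conjugation and nets, as in [1, 7].

A *seed* is a family of Hermitian matrices $A_1^0,\dots,A^0_\ell$ with $\sum_i(A_i^0)^2=I$ and $\ell=o(m)$. Let $R^0(y)$ be its matrix $R$ at $\mathbf j(y)$. Put $K=\lfloor m/\ell\rfloor$ and take independent Haar unitary matrices $U_1,\dots,U_K$. We use the family $K^{-1/2}U_kA_i^0U_k^*$, padded with zero matrices to have $m$ members. It satisfies
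$$\Delta=1,\qquad R(\xi)=\frac1K\sum_k\tau(U_k)R^0(U_k^*x)\tau(U_k)^T.$$

We need the following concentration inequality [10, Corollary 17]. If a real function $g$ on $U(n)^K$ is $\lambda$-Lipschitz for the $\ell_2$-sum of the Hilbert–Schmidt metrics, then, with an absolute constant $c>0$,
$$\mathbb P(g\ge\mathbb Eg+u)\le e^{-cnu^2/\lambda^2}\qquad(u>0).\tag{3.1}$$

Call a probability *negligible* if it is at most $\alpha^{-nk_n}$ with $k_n\to\infty$. Call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is decreasing, has three bounded continuous derivatives, and satisfies $f(1)=1$ and $f''(1)>0$. Implied constants may now depend on $f$.

**Lemma 3.1** *Fix an admissible $f$ and $0<\omega<1$, and let $v\asymp n^2/m$. For each unit $y\in\mathbb C^n$, let $D(y)\succeq0$ be an operator on $\mathbf j(y^\perp)$, measurable in $y$ and dominated by the compression of $NR^0(y)$. Assume that:*

*(1) uniformly in $y$, $\|D(y)\|=o(K)$ and the traceless part of $D(y)$ has squared Hilbert–Schmidt norm at most $Kv$;*

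*(2) for independent uniform unit vectors $y_k$, we have $\frac1K\sum_k\operatorname{Tr}D(y_k)\ge N-\omega v$ except with negligible probability.*

*Then, with probability tending to one,*
$$\max_{\|\xi\|=1}\operatorname{Tr}f(NR(\xi))\le N+\big(\tfrac12f''(1)+O(\omega)\big)v.$$

*Proof* Fix a unit vector $x$. Replace $U_k$ by $V_kU_k$, where the $V_k$ are independent Haar elements of the stabilizer $U(n-1)$ of $x$. This changes neither the law of the family nor $y_k=U_k^*x$. Condition on $U_1,\dots,U_K$ for which the inequality in (2) holds.

The compression of $NR(\xi)$ to $\mathbf j(x^\perp)$ dominates an average of independent Haar conjugates of the $D(y_k)$. Write this average as $zI+Y$, where $Y=\sum_kY_k$ and $Y_k$ is the traceless part of the $k$th term. Then
$$1-\frac{\omega v}N\le z\le\frac N{N-2},\qquad\sum_k\|Y_k\|_2^2\le v,\qquad\max_k\|Y_k\|=o(1).$$
By interlacing, $\operatorname{Tr}f(NR(\xi))\le2f(0)+g$, where $g=\operatorname{Tr}f(zI+Y)$.

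A real symmetric matrix that commutes with $\tau(U(n-1))$ is scalar. Thus $\mathbb EY_k=0$ and $\mathbb EY_k^2=\|Y_k\|_2^2I/(N-2)$. Consequently
$$\mathbb E\operatorname{Tr}Y^2\le v,\qquad\mathbb E\operatorname{Tr}Y^4\le v\max_k\|Y_k\|^2+\frac{3v^2}{N-2}=o(v),$$
and so $\mathbb E\operatorname{Tr}|Y|^3=o(v)$. Taylor's formula at $z$ gives $\mathbb Eg\le N+(\frac12f''(1)+O(\omega))v$.

The function $\operatorname{Tr}f$ is $O(1)$-Lipschitz in nuclear norm. Changing $V_k$ to $V_k'$ moves $Y_k$ by $O(\|V_k-V_k'\|_2\|Y_k\|_2)$ in that norm. Hence $g$ is $O(\sqrt v)$-Lipschitz. By (3.1) and $v/\log\alpha\to\infty$, the probability that $g>\mathbb Eg+\omega v$ is negligible.

Take a union bound over an $\alpha^{-2}$-net of the unit sphere with at most $(3\alpha^2)^N$ points. Since $\|R(\xi)-R(\xi')\|_1\le2\|\xi-\xi'\|$ for unit vectors, passing to the whole sphere costs $O(N\alpha^{-2})=o(v)$. ∎

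**Lemma 3.2** *Let $\Lambda_0(x,z)\le\|x\|\|z\|$ be the norm of a real-bilinear map on $\mathbb C^n\times\mathbb C^n$. Suppose that its mean over complex orthonormal pairs is at least $b\in(0,1]$, and that $Kb^2/\log(2/b)\to\infty$. Then, with probability tending to one, all such pairs satisfy*
$$\Lambda(x,z):=\frac1K\sum_k\Lambda_0(U_k^*x,U_k^*z)\ge b/2 .$$

*Proof* For a fixed pair, $\Lambda$ is $2/\sqrt K$-Lipschitz in $(U_k)$. By (3.1), $\mathbb P(\Lambda<3b/4)\le e^{-cnKb^2/64}$. On unit vectors, $\Lambda$ is $1$-Lipschitz in each argument. A union bound over a $b/8$-net of the orthonormal pairs, of size $(2/b)^{O(n)}$, completes the proof. ∎

The first seed consists of block projections. Choose an integer $\ell$ such that $r=n/\ell$ satisfies
$$r/\log\alpha\to\infty,\qquad r=o\big(\min(\alpha,n^2/m)\big).$$
Split the coordinates into $\ell$ blocks of size $\lfloor r\rfloor$ or $\lceil r\rceil$, and let $A_i^0=\Pi_i$ be the corresponding projections.

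**Lemma 3.3** *There is an absolute constant $c_0\in(0,1)$ with the following property. Fix an admissible $f$ and $0<\omega<1$. With probability tending to one, the family obtained from this seed satisfies, for all unit $\xi$,*
$$\operatorname{Tr}f(NR(\xi))\le N\Big(1+\big(f''(1)+O(\omega)\big)\frac nm\Big),\qquad NR(\xi)\succeq c_0I\ \text{ on }(J\xi)^\perp.$$

*Proof* For a unit vector $y$, put $w_i=\|\Pi_iy\|^2$. The nonzero eigenvalues of $NR^0(y)$ are the nonzero $Nw_i$. Truncate them at $(1+\omega)N/\ell$, and let $D(y)$ be the compression of the resulting matrix. Condition (1) of Lemma 3.1 holds with $v=(1+\omega)N^2/(K\ell)$. Moreover,
$$\operatorname{Tr}D(y)\ge N-Ns(y)-8r,\qquad s(y)=\max_{S\subset\{1,\dots,\ell\}}\sum_{i\in S}\Big(w_i-\frac{1+\omega}\ell\Big).$$

Realize a uniform $y$ as the direction of a standard complex Gaussian vector. Then $n\sum_{i\in S}w_i$ is the conditional expectation, given $y$, of a Gamma variable of shape at most $(r+1)|S|$. For $\theta=\omega/4$ and large $r$, Jensen's inequality gives
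$$\mathbb Ee^{\theta ns(y)}\le\sum_S\Big((1-\theta)^{-(r+1)}e^{-\theta(1+\omega)r}\Big)^{|S|}\le\big(1+e^{-\theta\omega r/2}\big)^\ell .$$
Hence
$$\mathbb P\Big(\sum_ks(y_k)>\omega r\Big)\le\exp\big(-\theta\omega nr+me^{-\theta\omega r/2}\big),$$
which is negligible. Since $N\omega r/K\le\omega v/2$ and $r=o(v)$, condition (2) holds. Lemma 3.1 gives the first assertion.

For the second, take $\Lambda_0(y,z)=\sum_i|\Re\langle\Pi_iy,z\rangle|\le\|y\|\|z\|$. Consider a random orthonormal pair. Given $y$, the $i$th term has mean of order $\sqrt{w_i(1-w_i)/n}$. By Chebyshev's inequality, $1/(2\ell)\le w_i\le2/\ell$ with probability tending to one. So Lemma 3.2 applies with $b\asymp r^{-1/2}$, because $Kb^2\asymp\alpha$ and $r\le\alpha$.

Let $z$ be a unit vector with $\mathbf j(z)\perp J\xi$, so that $p=\langle z,x\rangle$ is real. From $\sum_i\Pi_i=I$ we get $\Lambda(x,z)\ge|p|$. The triangle inequality gives $\Lambda(x,z)\ge\frac b2\sqrt{1-p^2}-|p|$. Thus $\Lambda(x,z)\ge b/5$, and
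$$\mathbf j(z)^TNR(\xi)\,\mathbf j(z)\ge N\Lambda(x,z)^2/\ell\ge2rb^2/25\ge c_0.\qquad∎$$

### 3.1 Optimal measurements for GPR

**Theorem 3.1** *Let $m/n\to\infty$ and $m=o(n^2/\log n)$. The infimum of the excess over phase retrievable families of $m$ positive semidefinite matrices is $(2+o(1))\,n/m$.*

*Proof* The lower bound is Theorem 2.2. For the upper bound, apply Lemma 3.3 with an admissible $f$ that equals $1/z$ on $[c_0,\infty)$. Then $R(\xi)$ has rank $N-1$ for all $\xi\neq0$, so the family is phase retrievable. Its excess satisfies
$$1+\eta=\frac1N\max_{\|\xi\|=1}\operatorname{Tr}(NR(\xi))^\dagger\le1+(2+O(\omega))\frac nm ,$$
and $\omega$ is arbitrary. ∎

The second seed uses the standard labelling of Pauli matrices by a binary symplectic space (see, e.g., [12]) and the classical two-intersection property of the elliptic quadric [5].

**Theorem 3.2** *Let $n$ run through the powers of $4$, with $m/n^{3/2}\to\infty$ and $m=o(n^2/\log n)$. The infimum of the excess over phase retrievable families of $m$ Hermitian matrices is $(1+o(1))\,n/m$.*

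*Proof* The lower bound is again Theorem 2.2. Write $n=q^2$ with $q$ a power of $2$. Let $Q$ be a nondegenerate elliptic quadratic form on $\mathbb F_q^4$. Its zero set in projective space has $q^2+1$ points. For $u'\ne0$, the polar plane of $u'$ contains one of these points if $Q(u')=0$, and $q+1$ of them otherwise.

Composing the polar form with the trace to $\mathbb F_2$ gives a nondegenerate alternating form $[\cdot,\cdot]$. We can therefore label the Hermitian Pauli matrices of size $n$ by $u\in\mathbb F_q^4$ so that
$$P_0=I,\qquad P_u^2=I,\qquad P_uP_{u'}=(-1)^{[u,u']}P_{u'}P_u .$$
These matrices form an orthogonal basis of all $n\times n$ matrices. Put $S=\{u\ne0:Q(u)=0\}$ and $\ell=|S|=(n+1)(q-1)$. The seed is $\{P_u/\sqrt\ell:u\in S\}$.

Consider $\sum_{u\in S}(-1)^{[u,u']}$ for $u'\ne0$. A point of the quadric contributes $q-1$ if it lies in the polar plane of $u'$, and $-1$ otherwise. So the sum is $q-1-n$ for $u'\in S$ and $q-1$ for $u'\notin S$. Checking on the basis $P_{u'}$, we obtain
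$$\sum_{u\in S}P_uYP_u=(q-1)\big(Y+(\operatorname{Tr}Y)I\big)-\sum_{u\in S}\operatorname{Tr}(P_uY)P_u.\tag{3.2}$$
Take $Y=yy^*$ and evaluate the quadratic forms at $y$. This gives
$$\sum_{u\in S}(y^*P_uy)^2=(q-1)\|y\|^4.\tag{3.3}$$
Polarization, treating $y$ and $\bar y$ as independent variables, yields $\sum_{u\in S}(z^*P_uy)^2=(q-1)(z^*y)^2$.

For a unit vector $y$, put $\zeta=\mathbf j(y)$ and
$$G=\frac1{q-1}\sum_{u\in S}(y^*P_uy)P_u .$$
By (3.3) and the Cauchy–Schwarz inequality, $\|G\|\le1$. Since $y^*Gy=1$, we have $Gy=y$. Also $\|G\|_2^2=n/(q-1)$. From (3.2), the polarized identity and $2(\Re w)^2=|w|^2+\Re(w^2)$, we get
$$NR^0(y)=\frac n{n+1}\big(I+2\zeta\zeta^T-\tau(G)\big).\tag{3.4}$$
This matrix has eigenvalue $2n/(n+1)$ on $\zeta$, and this is its largest eigenvalue.

Let $D(y)$ be the compression of (3.4) to $\mathbf j(y^\perp)$. Then $\|D(y)\|\le2$ and $\operatorname{Tr}D(y)\ge N-2$. Its traceless part has squared Hilbert–Schmidt norm at most $\|\tau(G)\|_2^2=2n/(q-1)$. So Lemma 3.1 applies with
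$$v=\frac{2n}{K(q-1)}=(1+o(1))\,N\frac nm .$$

Next take $\Lambda_0(y,z)^2=(q-1)^{-1}\sum_{u\in S}(\Re\,z^*P_uy)^2$. By (3.4), $\Lambda_0\le1$ on unit vectors, and $\Lambda_0^2$ has mean at least $1/2$ on orthonormal pairs. So Lemma 3.2 applies with $b=1/2$. It gives $NR(\xi)\succeq I/16$ on $\mathbf j(x^\perp)$ for every unit $x$. In addition, $\xi$ is an eigenvector of $NR(\xi)$ with eigenvalue $2n/(n+1)$. Thus the family is phase retrievable, and all nonzero eigenvalues of $NR(\xi)$ are at least $1/16$.

Choosing $f(z)=1/z$ on $[1/16,\infty)$ in Lemma 3.1 gives $\eta\le(1+O(\omega))n/m$. Since $\omega$ is arbitrary, the theorem follows. ∎

### 3.2 Optimal measurements for GAPR

**Theorem 3.3** *Fix $0<t<1$, and let $m/n\to\infty$ and $m=o(n^2/\log n)$. Among generalized affine phase retrievable pairs with $m$ measurements and signal share $t$ at radius $\rho$, the infimum of the excess is $(2t^2+o(1))\,n/m$.*

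*Proof* The lower bound is Theorem 2.3. For the upper bound, we may take $\rho=1$ by scaling. The function $f(z)=1/(1-t+tz)$ is admissible, and $f''(1)=2t^2$. Take $m-4n$ matrices $A_j$ from Lemma 3.3, let $R$ be their matrix, and put $B_j=A_j^{1/2}$, $b_j=0$. Add the $4n$ measurements
$$|x_k/n+n\beta u|^2,\qquad1\le k\le n,\quad u\in\{\pm1,\pm i\},$$
with $\beta>0$. Their differences determine $\Re x_k$ and $\Im x_k$, so the measurement map is injective.

The full family has $\Delta=1+4n^{-4}$ and $C=4n\beta^2$. Choose $\beta$ so that $C=\Delta(1-t)/t$, which makes the signal share equal to $t$. In the contribution of the added measurements to $F$, the cross terms cancel. Hence
$$F(\xi)\succeq R(\xi)+\frac CNI\succeq\frac1{tN}\big(tNR(\xi)+(1-t)I\big).$$
Since $\Delta+C=\Delta/t$, Lemma 3.3 gives
$$1+\eta=\frac{\Delta+C}{N^2}\max_{\|\xi\|=1}\operatorname{Tr}F(\xi)^{-1}\le\frac\Delta N\max_{\|\xi\|=1}\operatorname{Tr}f(NR(\xi))\le1+(2t^2+O(\omega))\frac nm .$$
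As $\omega$ is arbitrary, the proof is complete. ∎
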